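# Private Non-Convex Empirical Risk Minimization over Polytopes: The Convex Rate under KL Privacy or Sub-Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private Empirical Risk Minimization with Lipschitz, smooth, non-convex losses over a polytope with $N$ vertices, such as the $\ell_1$ ball. For convex losses, the optimal error in high dimension is $\tilde\Theta((n\epsilon)^{-2/3})$. For non-convex losses, Wang and Xu bounded the Frank-Wolfe gap by $\tilde O((n\epsilon)^{-1/2})$. We show that the convex rate is attainable without convexity in two settings, both for the Frank-Wolfe gap and for the excess risk over the *global* minimum. First, under KL privacy, a relaxation of differential privacy, we obtain expected error $O((\ln N/(n\epsilon))^{2/3})$ on every dataset. Second, under zero-concentrated differential privacy (zCDP), and hence under $(\epsilon,\delta)$-differential privacy, we obtain the same rate up to logarithmic factors for i.i.d. data with sub-Gaussian gradients. On the $\ell_1$ ball in dimension $p\ge n^2$ with $\ln p\lesssim n\epsilon^4$, a lower bound shows that the KL rate is optimal up to a constant and the zCDP rate up to a logarithmic factor. For arbitrary datasets under zCDP, we improve the exponent of the Frank-Wolfe gap from $1/2$ to $5/8$, but do not reach $2/3$. These are sample complexity results: the algorithms do not run in polynomial time.

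## Introduction

Models fitted to personal records often have far more parameters than there are records. Differential privacy (Dwork et al. 2006) limits what such a model reveals about any one person, but its cost usually grows polynomially with the dimension. Smooth optimization over a polytope is an important exception, since the cost there depends only on the logarithm of the number of vertices.

**Definition 1 (Private ERM over a polytope).** Let $\mathcal C=\mathrm{Conv}(A)$, where $A\subset\mathbb R^p$ has $N\ge2$ points. For a dataset $D=(z_1,\dots,z_n)\in\mathcal X^n$, let $F(x,D)=\frac1n\sum_i f(x,z_i)$. A private algorithm returns a point $x\in\mathcal C$. Its utility is the expectation of the **excess empirical risk** or of the **Frank-Wolfe gap**,
$$\mathcal E(x)=F(x,D)-\min_{u\in\mathcal C}F(u,D),\qquad \mathcal G(x)=\max_{v\in\mathcal C}\langle\nabla F(x,D),x-v\rangle .$$

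For convex losses, (Talwar, Thakurta, and Zhang 2015) achieved excess risk $\tilde O((n\epsilon)^{-2/3})$ and showed that the exponent is optimal. (Wang and Xu 2019) asked whether non-convex losses admit comparable guarantees. They kept the logarithmic dependence on $N$, but obtained the slower rate $\tilde O((n\epsilon)^{-1/2})$, and only for the Frank-Wolfe gap.

This leaves two questions. 1) Is the drop in the exponent from $2/3$ to $1/2$ forced by non-convexity? 2) Is the move from global optimality to stationarity forced by privacy, or only by computation?

Write
$$\kappa=\frac{\ln N}{n\epsilon}.$$
**Table 1** lists our results, and we describe them below.

| Method | Loss and data | Privacy | Excess risk | Frank-Wolfe gap |
|---|---|---|---|---|
| (Talwar, Thakurta, and Zhang 2015) | convex, any data | $(\epsilon,\delta)$-DP | $\tilde O(\kappa^{2/3})$ | – |
| (Wang and Xu 2019) | non-convex, any data | $(\epsilon,\delta)$-DP | – | $\tilde O(\kappa^{1/2})$ |
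| Theorems 1 and 3(a) | non-convex, any data | KL | $O(\kappa^{2/3})$ | $O(\kappa^{2/3})$ |
| Theorems 2 and 3(b) | non-convex, i.i.d. sub-Gaussian gradients | zCDP | $\tilde O(\kappa^{2/3})$ | $\tilde O(\kappa^{2/3})$ |
| Theorem 3(c) | non-convex, any data | zCDP | – | $O(\kappa^{5/8})$ |
| Theorem 4 | convex, i.i.d. sub-Gaussian gradients | KL or zCDP | $\Omega(\kappa^{2/3})$ | $\Omega(\kappa^{2/3})$ |

Table 1: Bounds for Lipschitz and smooth losses, with scale parameters treated as constants. Only the first two algorithms run in polynomial time. The lower bound is for the $\ell_1$ ball with $p\ge n^2$ and $\ln p\lesssim n\epsilon^4$.

1. Under KL privacy, we attain the convex rate for global minimization on every dataset (see **Algorithm 1**). The exponential mechanism selects an average of $k$ vertices with error $O(k\kappa)$. We reduce this to $O(\sqrt k\,\kappa)$, the cost of $k$ private Frank-Wolfe steps, although no local method can find the solution in general. The idea is to optimize over *exchangeable* distributions of $k$ vertices while rewarding the entropy of the first $1,2,4,\dots,k$ of them.

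2. For i.i.d. data with sub-Gaussian gradients, we attain the same excess risk, up to a logarithmic factor, under pure differential privacy (see **Algorithm 2**). Privacy holds for all datasets. The distributional assumption is used only for utility.

3. We transfer both bounds to the Frank-Wolfe gap, under KL privacy and zCDP respectively (see **Algorithm 3**). The same step gives gap $O(\kappa^{5/8})$ under zCDP for arbitrary data. So the bound of Wang and Xu is not the optimal rate, even under their own assumptions.

4. We prove a matching lower bound with a convex loss, in the regime stated under Table 1. In that regime, the convex and non-convex problems have the same minimax rate under KL privacy.

All proofs appear in the supplemental material after the references.

## Related Work

For smooth convex losses in $\ell_1$ geometry, (Asi et al. 2021) found the optimal population rates. For non-convex losses, (Bassily, Guzmán, and Menart 2021) bounded the population Frank-Wolfe gap by $\tilde O((n\epsilon)^{-1/3})$. We know of no earlier non-convex bound better than $(n\epsilon)^{-1/2}$ for either empirical measure with logarithmic dependence on $N$, even under KL privacy. That notion is studied in (Barber and Duchi 2014; Cuff and Yu 2016).

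In Euclidean geometry, (Arora et al. 2023; Ganesh et al. 2023; Lowy, Ullman, and Wright 2024) give non-convex bounds that depend polynomially on $p$ and in general exceed the convex ones. Starting a private local method from a private approximate minimizer is the idea of Lowy, Ullman, and Wright. We apply it to the Frank-Wolfe algorithm of Wang and Xu.

The closest precursor of Algorithm 1 is the multilevel entropic regularization of (Asadi and Abbe 2020), which was designed for generalization bounds. Their levels are the layers of a network, and their minimization is over all distributions. Our levels are random subsamples of the solution, and the exchangeability constraint is what yields privacy. We also use Maurey's sampling argument (Pisier 1981) and the stability of regularized minimizers (Bousquet and Elisseeff 2002).

Each stage of Algorithm 2 is an inverse sensitivity mechanism (Asi and Duchi 2020), used as in the reductions from privacy to robustness (Hopkins et al. 2023; Asi, Ullman, and Zakynthinou 2023). Our regularity condition is a form of resilience (Steinhardt, Charikar, and Valiant 2018). The lower bound follows the tracing attacks on top-$k$ selection (Bafna and Ullman 2017; Steinke and Ullman 2017), with a KL change of measure as in (Feldman and Steinke 2018).

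## Preliminaries

Throughout, $n\ge3$ and $0<\epsilon\le1$, and $O(\cdot)$ hides only absolute constants. Two datasets are neighbors if their Hamming distance $d_H$ is one.

**Definition 2 (Privacy).** Let $P,P'$ denote the output laws of an algorithm on two neighboring datasets. Each condition below must hold for every such pair.

- The algorithm is **$(\epsilon,\delta)$-DP** if $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. It is **$\epsilon$-DP** if this holds with $\delta=0$.
- It is **$\epsilon$-CDP** if the Rényi divergences satisfy $D_\lambda(P\|P')\le\lambda\epsilon^2/2$ for all $\lambda>1$. This is $(\epsilon^2/2)$-zCDP.
- It is **$\epsilon$-KL-private** if $\mathrm{KL}(P\|P')\le\epsilon^2/2$.

KL privacy is the order-one case of Rényi differential privacy. It bounds the expected privacy loss, and it bounds the advantage of any membership test by $\epsilon/2$. It does not imply $(\epsilon,\delta)$-DP with negligible $\delta$.

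**Lemma 1 (Bun and Steinke 2016; Cuff and Yu 2016).** $\epsilon$-DP implies $\epsilon$-CDP. In turn, $\epsilon$-CDP implies $\epsilon$-KL-privacy and $(\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. Under adaptive composition, the parameters $\epsilon_i$ add for pure DP, and their squares add for CDP and for KL privacy.

Thus each CDP upper bound below gives an $(\epsilon,\delta)$-DP bound, for $\delta\le1/2$, after multiplying $\kappa$ by $\sqrt{8\ln(1/\delta)}$.

**Lemma 2 (Exponential Mechanism (McSherry and Talwar 2007)).** Let $\mathcal R$ be finite, and suppose that each score $s(c,D)$, $c\in\mathcal R$, changes by at most $\sigma$ between neighbors. Sampling $c$ with probability proportional to $\exp(-\epsilon s(c,D)/(2\sigma))$ is $\epsilon$-DP, and
$$\mathbb E\,s(c,D)\le\min_{c'}s(c',D)+\frac{2\sigma\ln|\mathcal R|}{\epsilon}.$$

Fix a norm $\|\cdot\|$ in which $\mathcal C$ has diameter at most 1. For the unit $\ell_1$ ball we take $\frac12\|\cdot\|_1$, and $N=2p$. A differentiable function $g$ is **$L$-smooth** if $\|\nabla g(x)-\nabla g(y)\|_*\le L\|x-y\|$ on $\mathcal C$.

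**Assumption 1.** Each $f(\cdot,z)$ is differentiable, and $\|\nabla f(x,z)\|_*\le1$ on $\mathcal C$.

**Assumption 2.** Each $f(\cdot,z)$ is 1-smooth.

Other constants are handled by rescaling $f$. Assumption 1 gives $\mathcal E,\mathcal G\le1$. We may therefore assume $\kappa\le1$, since otherwise a fixed vertex meets all our upper bounds.

For a tuple $(a_1,\dots,a_k)\in A^k$, write $\bar a_j=\frac1j\sum_{i\le j}a_i$. Let $\mathcal C_k$ be the set of all averages $\bar a_k$. Then $|\mathcal C_k|\le N^k$ and $\mathcal C_k\subseteq\mathcal C_{2k}$.

**Lemma 3.** Let $g$ be $L$-smooth, and let $u_1,\dots,u_k$ be independent random points of $\mathcal C$. Then
$$\Big|\mathbb E\,g\Big(\frac1k\sum_i u_i\Big)-g\Big(\frac1k\sum_i\mathbb Eu_i\Big)\Big|\le\frac{L}{2k}.$$
In particular, $\min_{\mathcal C_k}g\le\min_{\mathcal C}g+L/(2k)$.

## Error Measured by Excess Risk

### Arbitrary Datasets

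By Lemma 3, it suffices to select a good point of $\mathcal C_k$. The exponential mechanism has total error $O(k\kappa+1/k)$, which is $O(\sqrt\kappa)$ for the best $k$. It protects all $k\ln N$ nats of the output as though each were fully sensitive to one record.

For a smooth loss, the effect of a record is concentrated at coarse scales. A random subsample of $j$ of the $k$ vertices determines the expected loss up to $O(1/j)$, and it has entropy at most $j\ln N$. We can therefore regularize small subsamples strongly at little cost, and large ones weakly.

A distribution $Q$ on $A^k$ is **exchangeable** if it is invariant under permutations of the coordinates. Let $Q_j$ be its marginal on the first $j$ coordinates, and let $H$ denote Shannon entropy. For $k$ a power of two, put $J=\{1,2,4,\dots,k\}$.

> **Algorithm 1** Exchangeable-ERM$(F,k,\epsilon)$
>
> 1: Set $\eta=6\sqrt k/(n\epsilon)$ and $w_k=1/k$. Set $w_j=j^{-3/2}$ for the other $j\in J$.
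>
> 2: Among exchangeable distributions $Q$ on $A^k$, find the minimizer of
> $$\Phi_D(Q)=\mathbb E_Q F(\bar a_k,D)-\eta\sum_{j\in J}w_jH(Q_j).$$
> 3: **return** $\hat x=\bar a_k$, where $(a_1,\dots,a_k)\sim Q$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-KL-private, and on every dataset
$$\mathbb E\,F(\hat x,D)\le\min_{x\in\mathcal C_k}F(x,D)+30\sqrt k\,\kappa. \tag{1}$$
If $k$ is the largest power of two not exceeding $\kappa^{-2/3}$, then
$$\mathbb E\,\mathcal E(\hat x)\le31\Big(\frac{\ln N}{n\epsilon}\Big)^{2/3}.$$

**Remark 1.** The privacy proof uses only the difference $F(\cdot,D')-F(\cdot,D)$. Hence privacy and (1) remain valid when any real-valued, data-independent regularizer is added to $F$, even one that is neither convex nor continuous.

**Remark 2.** Step 2 is a convex program, but it has $N^k$ variables. Unless P = NP, no deterministic algorithm reaches excess risk $\alpha$ in time $\mathrm{poly}(N,1/\alpha)$, even without privacy. This follows from the reduction of maximum clique to quadratic optimization on the simplex (Motzkin and Straus 1965).

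### Sub-Gaussian Gradients

We next obtain the convex rate under pure differential privacy. We use the sub-Gaussian condition that (Wang and Xu 2019) impose in their study of population risk.

**Assumption 3.** The set $A$ lies in the Euclidean unit ball, and the records are i.i.d. For a known $\tau\ge1$, all $x\in\mathcal C$ and all $u\in\mathbb R^p$,
$$\mathbb E\exp\langle u,\nabla f(x,z)-\mathbb E\nabla f(x,z)\rangle\le\exp(\tau^2\|u\|_2^2/2).$$

For example, the sigmoid loss with features uniform on $\{\pm1\}^p$ and arbitrary labels in $\{\pm1\}$ has $\tau=O(1)$. Its Euclidean Lipschitz constant is of order $\sqrt p$.

For $I\subseteq[n]$, define
$$W_I^D(x)=\sum_{i\in I}\big(f(x,z_i)-F(x,D)\big).$$

**Definition 3 (Regular Dataset).** A dataset $D$ is regular if, for all $I\subseteq[n]$, $j\in J$ and $x,y\in\mathcal C_j$,
$$|W_I^D(x)-W_I^D(y)|\le3\tau\|x-y\|_2\sqrt{|I|\,(j\ln N+|I|\ln n)}. \tag{2}$$

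A dataset of identical records is regular, so regular datasets exist. Let $\pi_j(x)$ be the point of $\mathcal C_j$ nearest to $x$ in Euclidean distance. All ties are broken by a fixed rule.

> **Algorithm 2** Nested-ERM$(F,k,\tau,\epsilon)$
>
> 1: Set $S_1=\mathcal C_k$.
>
> 2: **for** $j=1,2,4,\dots,k$ **do**
>
> 3: For each dataset $D'$, let $m_j(D')$ minimize $F(\cdot,D')$ over $S_j$. Let $\mathcal R_j=\{\pi_j(m_j(D')):D'\text{ regular}\}$.
>
> 4: For $c\in\mathcal R_j$, let $s_j(c,D)=\min\{d_H(D,D'):D'\text{ regular},\ \pi_j(m_j(D'))=c\}$.
>
> 5: Set $\epsilon_j=\frac\epsilon7(j/k)^{1/4}$. Sample $c_j\in\mathcal R_j$ with probability proportional to $\exp(-\epsilon_js_j(c_j,D)/2)$.
>
> 6: Set $S_{2j}=\{x\in S_j:\pi_j(x)=c_j\}$.
>
> 7: **end for**
>
> 8: **return** $\hat x=c_k$.

**Theorem 2.** Algorithm 2 is $\epsilon$-DP. Suppose that Assumptions 1, 2 and 3 hold and that $\tilde\kappa=\tau\kappa\sqrt{\ln n}\le1$. If $k$ is the largest power of two not exceeding $\tilde\kappa^{-2/3}$, then, in expectation over the data and the algorithm,
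$$\mathbb E\,\mathcal E(\hat x)=O\bigg(\Big(\frac{\tau\ln N\sqrt{\ln n}}{n\epsilon}\Big)^{2/3}\bigg).$$

When $\tilde\kappa>1$, a fixed vertex satisfies this bound.

## Error Measured by Frank-Wolfe Gap

Smoothness alone turns excess risk $\Delta$ into a gap of $O(\sqrt\Delta)$, which would halve our exponent. To avoid this loss, we continue from the approximate minimizer with the private Frank-Wolfe method of (Wang and Xu 2019).

> **Algorithm 3** Warm-FW$(F,x_1,\Delta,\epsilon)$
>
> 1: Set $T=\lceil\sqrt\Delta/\kappa\rceil$ and $\gamma=\sqrt{\Delta/T}$.
>
> 2: **for** $t=1,\dots,T$ **do**
>
> 3: Sample $v_t\in A$ with probability proportional to $\exp\big(-\frac{n\epsilon}{4\sqrt T}\langle\nabla F(x_t,D),v_t-x_t\rangle\big)$.
>
> 4: Set $x_{t+1}=x_t+\gamma(v_t-x_t)$.
>
> 5: **end for**
>
> 6: **return** $x_R$, with $R$ uniform on $\{1,\dots,T\}$.

**Lemma 4.** Under Assumption 1, Algorithm 3 is $\epsilon$-CDP for each fixed $x_1$. Suppose also that $F(\cdot,D)$ is 1-smooth, that $\kappa^2\le\Delta\le1$, and that $x_1$ is random with $\mathbb E\,\mathcal E(x_1)\le\Delta$. Then
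$$\mathbb E\,\mathcal G(x_R)\le8\Delta^{1/4}\sqrt\kappa.$$

**Theorem 3.** Suppose that Assumption 1 holds.

(a) Under Assumption 2, there is an $\epsilon$-KL-private algorithm with $\mathbb E\,\mathcal G=O(\kappa^{2/3})$ on every dataset.

(b) Under Assumptions 2 and 3, there is an $\epsilon$-CDP algorithm with $\mathbb E\,\mathcal G=O\big((\tau^2\ln n)^{1/12}\kappa^{2/3}\big)$, where the expectation includes the data.

(c) There is an $\epsilon$-CDP algorithm with $\mathbb E\,\mathcal G=O(\kappa^{5/8})$ on every dataset for which $F(\cdot,D)$ is 1-smooth.

**Remark 3.** Theorem 6 of (Wang and Xu 2019) assumes $\ell_1$-Lipschitz losses and an $\ell_2$-smooth empirical risk. Smoothness in $\ell_2$ implies smoothness in $\ell_1$, so part (c) applies under those assumptions.

## Lower Bound

The following result uses a single convex loss that satisfies all three assumptions. It therefore applies to both of our settings.

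**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal C$ be the unit $\ell_1$ ball of $\mathbb R^p$, with $p\ge n^2$ and $C\ln p\le n\epsilon^4$. There are a convex loss and a data distribution satisfying Assumptions 1–3 with $\tau=1$, for which every $\epsilon$-KL-private algorithm has
$$\mathbb E\,\mathcal G\ge\mathbb E\,\mathcal E\ge c\Big(\frac{\ln p}{n\epsilon}\Big)^{2/3}.$$

**Corollary 1.** In the regime of Theorem 4, consider the losses satisfying Assumptions 1 and 2. The minimax excess risk and the minimax Frank-Wolfe gap under $\epsilon$-KL-privacy are both $\Theta((\ln p/(n\epsilon))^{2/3})$, whether or not the losses are required to be convex. For $\tau=1$, Theorem 2 is optimal up to a factor $O((\ln n)^{1/3})$, and Theorem 3(b) up to $O((\ln n)^{1/12})$.

**Remark 4.** We do not settle the case of arbitrary datasets under CDP, or under $(\epsilon,\delta)$-DP with negligible $\delta$. There our exponent for the Frank-Wolfe gap is $5/8$, while the convex lower bound has exponent $2/3$. The proof of Theorem 1 controls the mean of the privacy loss and does not give the tail bound that these notions require.

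## Supplemental Material

### Proof of Lemma 3

Let $X_t=\frac1k\big(\sum_{i\le t}u_i+\sum_{i>t}\mathbb Eu_i\big)\in\mathcal C$. The increment $X_t-X_{t-1}=(u_t-\mathbb Eu_t)/k$ has mean zero, is independent of $X_{t-1}$, and has norm at most $1/k$. Smoothness gives
$$\big|g(X_t)-g(X_{t-1})-\langle\nabla g(X_{t-1}),X_t-X_{t-1}\rangle\big|\le\frac L{2k^2}.$$
The inner product has mean zero. Taking expectations and summing over $t$ proves the first claim.

For the second claim, draw the $u_i$ i.i.d. from a distribution on $A$ whose mean minimizes $g$ over $\mathcal C$. ∎

### Proof of Theorem 1

**Step 1: The minimizer.** The exchangeable distributions form a compact convex set. The function $\Phi_D$ is continuous, and it is strictly convex because of the term $-\eta w_kH(Q)$. So it has a unique minimizer $Q$.

This minimizer has full support. Suppose it does not, and move from $Q$ toward the uniform distribution on $A^k$, which is exchangeable. The right derivative of $H(Q_k)$ is $+\infty$. The right derivative of every other $H(Q_j)$ is non-negative, by concavity and because the uniform distribution maximizes entropy. The linear term has a finite derivative. Hence $\Phi_D$ decreases, a contradiction.

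**Step 2: Comparing neighbors.** Let $D'$ be obtained from $D$ by replacing $z$ with $z'$, and let $Q'$ be its minimizer. Put
$$g=f(\cdot,z')-f(\cdot,z),\qquad K_j=\mathrm{KL}(Q_j\|Q'_j)+\mathrm{KL}(Q'_j\|Q_j),\qquad V=\sum_{j\in J}w_jK_j.$$
By Step 1, $\Phi_D$ is differentiable at $Q$. Its derivative toward $Q'$ is non-negative, so
$$(\mathbb E_{Q'}-\mathbb E_Q)F(\bar a_k,D)+\eta\sum_{j\in J}w_j\langle\ln Q_j,\,Q'_j-Q_j\rangle\ge0.$$
Add the same inequality with $(D,Q)$ and $(D',Q')$ exchanged. Since $K_j=\langle\ln Q_j-\ln Q'_j,\,Q_j-Q'_j\rangle$, we get
$$\eta V\le\frac1n(\mathbb E_Q-\mathbb E_{Q'})\,g(\bar a_k). \tag{3}$$

**Step 3: Splitting $g$ across scales.** Fix $a^\circ\in A$ and let $\psi_1(a_1)=g(a_1)-g(a^\circ)$. For $j\in J$ with $j\ge2$, let
$$\psi_j(a_1,\dots,a_j)=g(\bar a_j)-\mathbb E_\sigma\,g\Big(\frac2j\sum_{i=1}^{j/2}a_{2i-\sigma_i}\Big),$$
where $\sigma$ is uniform on $\{0,1\}^{j/2}$. The second term keeps one random vertex from each consecutive pair.

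The function $g$ is 2-Lipschitz, so $|\psi_1|\le2$. It is also 2-smooth. For $j\ge2$, apply Lemma 3 to the $j/2$ independent points $a_{2i-\sigma_i}$, whose means average to $\bar a_j$. Together these give
$$|\psi_j|\le2/j\quad\text{everywhere, for all }j\in J. \tag{4}$$

Let $P$ be any exchangeable distribution. For each fixed $\sigma$, the tuple $(a_{2i-\sigma_i})_{i\le j/2}$ has law $P_{j/2}$. Hence $\mathbb E_{P_j}\psi_j=\mathbb E_Pg(\bar a_j)-\mathbb E_Pg(\bar a_{j/2})$ for $j\ge2$. Summing over $j$ gives
$$\mathbb E_P\,g(\bar a_k)=g(a^\circ)+\sum_{j\in J}\mathbb E_{P_j}\psi_j. \tag{5}$$

**Step 4: Privacy.** Pinsker's inequality in both directions gives $\|Q_j-Q'_j\|_1^2\le K_j$. Apply (5) to $Q$ and $Q'$. By (3), (4) and the Cauchy-Schwarz inequality,
$$\eta V\le\frac2n\sum_{j\in J}\frac{\sqrt{K_j}}j\le\frac2n\Big(\sum_{j\in J}\frac1{j^2w_j}\Big)^{1/2}\sqrt V.$$
The sum in parentheses is at most $\sum_{i\ge0}2^{-i/2}<4$. Therefore $V\le16/(n\eta)^2$, and
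$$\mathrm{KL}(Q\|Q')\le K_k\le kV\le\frac{16}{36}\epsilon^2\le\frac{\epsilon^2}2.$$
The output is a function of one sample from $Q$, so it is $\epsilon$-KL-private.

**Step 5: Utility.** Take a tuple whose average minimizes $F(\cdot,D)$ over $\mathcal C_k$, and let $Q^*$ be the law of a uniformly random permutation of it. Then $Q^*$ is exchangeable, so $\Phi_D(Q)\le\Phi_D(Q^*)\le\min_{\mathcal C_k}F(\cdot,D)$.

We have $H(Q_j)\le j\ln N$ and $\sum_{j\in J}jw_j\le1+\sum_{i\ge0}2^{-i/2}<5$. Hence
$$\mathbb E_QF(\bar a_k,D)\le\min_{\mathcal C_k}F(\cdot,D)+5\eta\ln N,$$
which is (1). By Lemma 3, $\mathbb E\,\mathcal E(\hat x)\le30\sqrt k\,\kappa+1/(2k)$. For $\kappa^{-2/3}/2<k\le\kappa^{-2/3}$, this is at most $31\kappa^{2/3}$. ∎

### Proof of Theorem 2

**Step 1: Privacy.** The sets $S_j$ and $\mathcal R_j$ depend on $D$ only through earlier outputs. By induction they are non-empty. Each score $s_j(c,\cdot)$ is the Hamming distance to a fixed non-empty set of datasets, so it has sensitivity 1. By Lemma 2, stage $j$ is $\epsilon_j$-DP. Finally, $\sum_j\epsilon_j\le\frac\epsilon7\sum_{i\ge0}2^{-i/4}<\epsilon$.

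**Step 2: The data are regular with probability at least $1-1/n$.** Fix $x\ne y$ in $\mathcal C$. Let $Y_i$ be $f(x,z_i)-f(y,z_i)$ minus its mean. Then $Y_i$ is the average, along the segment from $y$ to $x$, of the centered gradient paired with $x-y$. By Jensen's inequality and Assumption 3,
$$\mathbb Ee^{\lambda Y_i}\le\exp(\lambda^2\tau^2\|x-y\|_2^2/2)\quad\text{for all }\lambda\in\mathbb R.$$

Let $|I|=b\ge1$ and $\beta_i=\mathbf 1[i\in I]-b/n$. Since $\sum_i\beta_i=0$, we have $W_I^D(x)-W_I^D(y)=\sum_i\beta_iY_i$. Also $\sum_i\beta_i^2\le b$. The sub-Gaussian tail bound shows that (2) fails for a given $(I,j,x,y)$ with probability at most $2N^{-9j/2}n^{-9b/2}$.

There are at most $n^b$ sets $I$ of size $b$, and at most $N^{2j}$ pairs in $\mathcal C_j$. The total failure probability is therefore at most
$$2\sum_{j\ge1}N^{-5j/2}\sum_{b\ge1}n^{-7b/2}\le\frac1n.$$

**Step 3: Oscillation on $S_j$.** Averaging $j$ i.i.d. vertices with mean $x$ gives expected squared Euclidean error at most $1/j$. Hence $\|x-\pi_j(x)\|_2\le1/\sqrt j$ on $\mathcal C$. It follows that $S_j$ has Euclidean diameter at most $2\sqrt{2/j}$.

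Take $x,y\in S_j$. As $\pi_k(x)=x$ and $\pi_k(y)=y$, they are joined by the chain
$$x=\pi_k(x),\ \pi_{k/2}(x),\ \dots,\ \pi_j(x),\ \pi_j(y),\ \dots,\ \pi_k(y)=y.$$
The middle link has its endpoints in $\mathcal C_j$ and length at most $5/\sqrt j$. For each $i\in J$ with $i>j$, the two links between levels $i$ and $i/2$ have their endpoints in $\mathcal C_i$ and total length at most $5/\sqrt i$.

Put $\ell_j=1+\log_2(k/j)$. Applying (2) to each link, every regular dataset $D$ and every $I$ of size $b$ satisfy
$$|W_I^D(x)-W_I^D(y)|\le15\tau\ell_j\Big(\sqrt{b\ln N}+b\sqrt{\tfrac{\ln n}{j}}\Big). \tag{6}$$

**Step 4: The loss in one stage.** Fix a regular $D$ and the outputs of the earlier stages. Let
$$e_j=\min_{S_{2j}}F(\cdot,D)-\min_{S_j}F(\cdot,D),\qquad b=s_j(c_j,D).$$
By the definition of the score, some regular $D'$ differs from $D$ on a set $I$ of size $b$ and has $m_j(D')\in S_{2j}$. The two datasets agree outside $I$, so
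$$(n-b)\big(F(\cdot,D)-F(\cdot,D')\big)=W_I^D-W_I^{D'}. \tag{7}$$

Let $x=m_j(D')$ and $y=m_j(D)$. Since $F(x,D')\le F(y,D')$,
$$e_j\le F(x,D)-F(y,D)\le\big[F(x,D)-F(x,D')\big]-\big[F(y,D)-F(y,D')\big].$$
If $b\le n/2$, we bound the right side by (7), applying (6) to both datasets. Otherwise we use $e_j\le1$. Thus
$$e_j\le\frac{60\tau\ell_j}n\Big(\sqrt{b\ln N}+b\sqrt{\tfrac{\ln n}{j}}\Big)+\mathbf 1[b>n/2]. \tag{8}$$

Because $D$ is regular, some candidate has score zero. Also $|\mathcal R_j|\le N^j$. Lemma 2 and the form of the sampling distribution give
$$\mathbb Eb\le\frac{2j\ln N}{\epsilon_j},\qquad \Pr[b>n/2]\le N^je^{-\epsilon_jn/4}.$$
From $1/\kappa\ge k^{3/2}$ and $(j/k)^{1/4}\ge j/k$ we get $\epsilon_jn\ge j\sqrt k\ln N/7$. Hence $\Pr[b>n/2]\le2^{1-\sqrt k/28}$, a bound that is trivial when $\sqrt k\le28$.

Take expectations in (8), using Jensen's inequality, $\epsilon_j\le1$ and $\ln n\ge1$:
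$$\mathbb Ee_j\le\frac{240\,\tau\ell_j\sqrt{j\ln n}\,\ln N}{n\epsilon_j}+2^{1-\sqrt k/28}=1680\,\tilde\kappa\sqrt k\,\ell_j(j/k)^{1/4}+2^{1-\sqrt k/28}.$$

**Step 5: Summing the stages.** Since $S_1=\mathcal C_k$ and $S_{2k}=\{\hat x\}$, Lemma 3 gives $\mathcal E(\hat x)\le1/(2k)+\sum_je_j$. We have $\sum_{j\in J}\ell_j(j/k)^{1/4}=O(1)$ and $(1+\log_2k)2^{-\sqrt k/28}=O(1/k)$. So on every regular dataset,
$$\mathbb E\,\mathcal E(\hat x)=O(\tilde\kappa\sqrt k+1/k)=O(\tilde\kappa^{2/3}).$$
By Step 2, the other datasets contribute at most $1/n=O(\tilde\kappa^{2/3})$. ∎

### Proof of Lemma 4

By Assumption 1, the score $\langle\nabla F(x_t,D),v-x_t\rangle$ has sensitivity at most $2/n$. Each step is thus $(\epsilon/\sqrt T)$-DP, and Lemma 1 gives $\epsilon$-CDP.

Conditionally on $x_t$, Lemma 2 gives
$$\mathbb E\langle\nabla F(x_t,D),v_t-x_t\rangle\le-\mathcal G(x_t)+4\kappa\sqrt T.$$
Since $\gamma\le1$, the iterates stay in $\mathcal C$. Smoothness gives
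$$F(x_{t+1},D)\le F(x_t,D)+\gamma\langle\nabla F(x_t,D),v_t-x_t\rangle+\gamma^2/2.$$
Taking expectations and summing over $t$,
$$\mathbb E\,\mathcal G(x_R)\le\frac\Delta{\gamma T}+\frac\gamma2+4\kappa\sqrt T=\frac32\sqrt{\frac\Delta T}+4\kappa\sqrt T.$$
As $\sqrt\Delta/\kappa\le T\le2\sqrt\Delta/\kappa$, this is at most $(\frac32+4\sqrt2)\Delta^{1/4}\sqrt\kappa\le8\Delta^{1/4}\sqrt\kappa$. The same computation applies when the expectations also include a random $D$. ∎

### Proof of Theorem 3

In each case we compute $x_1$ with privacy parameter $\epsilon/\sqrt2$ and then run Algorithm 3 with parameter $\epsilon/\sqrt2$. Privacy follows from Lemma 1. The split changes $\kappa$ and $\tilde\kappa$ by a constant factor. If the new $\kappa$ exceeds 1, we return a fixed vertex. It remains to choose $\Delta$ in Lemma 4.

(a) Algorithm 1 gives $\Delta=\min\{1,O(\kappa^{2/3})\}$. The gap is $O(\kappa^{1/6}\kappa^{1/2})=O(\kappa^{2/3})$.

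(b) Theorem 2 gives $\Delta=\min\{1,O(\tilde\kappa^{2/3})\}$. The gap is $O(\tilde\kappa^{1/6}\kappa^{1/2})$, which is the stated bound.

(c) Apply Lemma 2 on $\mathcal C_k$, with $k=\lceil\kappa^{-1/2}\rceil$ and score $F(x,D)-F(a^\circ,D)$ for a fixed $a^\circ\in A$. The sensitivity is at most $2/n$. By Lemma 3, the expected excess risk is $O(k\kappa+1/k)$, so we may take $\Delta=\min\{1,O(\sqrt\kappa)\}$. The gap is $O(\kappa^{1/8}\kappa^{1/2})=O(\kappa^{5/8})$. ∎

### Proof of Theorem 4

**Step 1: The instance.** Let $\mathcal X=\{\pm1\}^p\cup\{0\}$ and
$$f(x,z)=\tfrac14\big(\tfrac12\|x\|_2^2-\langle z,x\rangle\big).$$
The gradient is $(x-z)/4$, so Assumptions 1 and 2 hold for the norm $\frac12\|\cdot\|_1$. The loss is convex, so $\mathcal G\ge\mathcal E$.

For a small constant $c_1\le1$ to be chosen, put
$$m=c_1\big(n\sqrt{\ln p}/\epsilon^2\big)^{2/3}.$$
For $C\ge1$, the hypothesis $C\ln p\le n\epsilon^4$ gives $c_1C^{2/3}\ln p\le m\le n$. Let each record be uniform on $\{\pm1\}^p$ with probability $m/n$, and zero otherwise. Then Assumption 3 holds with $\tau=1$.

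Let $M$ be the number of non-zero records. If $C$ is large in terms of $c_1$, Chebyshev's inequality gives $m/2\le M\le2m$ with probability at least $1/2$. Since $\mathcal E\ge0$, it suffices to prove the bound conditionally on the positions of the non-zero records, with $M$ in this range.

**Step 2: The value reached by a private algorithm.** Fix a non-zero record $z_i$. Let $\hat x$ be the output on $D$, and let $\hat x'$ be the output after $z_i$ is replaced by 0. The KL divergence between the joint laws of $(D,\hat x)$ and $(D,\hat x')$ is at most $\epsilon^2/2$. As $z_i$ is independent of $\hat x'$, for every $\lambda>0$,
$$\mathbb E\exp\big(\lambda\langle z_i,\hat x'\rangle-\lambda^2\|\hat x'\|_2^2/2\big)\le1.$$
The Donsker-Varadhan inequality $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^h$ now gives
$$\mathbb E\langle z_i,\hat x\rangle\le\frac\lambda2\mathbb E\|\hat x\|_2^2+\frac{\epsilon^2}{2\lambda}.$$
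Take $\lambda=n/M$ and sum over the non-zero records. The quadratic terms cancel, leaving
$$4\,\mathbb EF(\hat x,D)\ge-\frac{M^2\epsilon^2}{2n^2}\ge-\frac{2m^2\epsilon^2}{n^2}. \tag{9}$$

**Step 3: The optimal value.** Take $n$ disjoint blocks of $d=\lfloor p/n\rfloor\ge\lfloor\sqrt p\rfloor$ coordinates each. In each block, put weight $1/n$ on a coordinate that maximizes $\sum_iz_i$. This defines $x^*\in\mathcal C$ with $\|x^*\|_2^2=1/n$.

We use the following standard estimate (see Orabona and Pál 2015). If $d$ exceeds an absolute constant and $M\ge3\ln d$, then the maximum of $d$ independent sums of $M$ uniform signs has expectation $\Omega(\sqrt{M\ln d})$. Both conditions hold for large $C$. So for an absolute constant $c_2>0$,
$$4\,\mathbb EF(x^*,D)\le\frac1{2n}-\frac{c_2\sqrt{m\ln p}}n. \tag{10}$$

**Step 4: Conclusion.** Let $\alpha=(\ln p/(n\epsilon))^{2/3}$. Then
$$\frac{\sqrt{m\ln p}}{n}=\sqrt{c_1}\,\alpha,\qquad \frac{m^2\epsilon^2}{n^2}=c_1^2\alpha,\qquad \frac1n\le n^{-1/3}\alpha.$$
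Subtracting (10) from (9),
$$4\,\mathbb E\,\mathcal E(\hat x)\ge\big(c_2\sqrt{c_1}-2c_1^2-\tfrac12n^{-1/3}\big)\alpha.$$
First choose $c_1$ so that $2c_1^2\le c_2\sqrt{c_1}/2$. Then choose $C$ large, which also forces $n$ to be large. The right side is then at least a positive constant times $\alpha$. ∎

Corollary 1 follows from Theorems 1–4 and Lemma 1, since a lower bound on average over datasets also holds for the worst dataset.
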